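# Contextual Dynamic Pricing with Best-Responding Buyers: When Feature Manipulation Costs the Seller Nothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized prices give buyers a reason to falsify their features. For linear valuations and quadratic manipulation costs, Liu, Yang, Wang and Sun obtained $O(\sqrt T)$ regret against a clairvoyant seller, but their buyers respond to a rule other than the one that sets their price. We determine when the clairvoyant revenue can be learned if buyers best respond to the rule in force and demand is nonparametric. Sublinear regret is possible under every quadratic cost if and only if the clairvoyant price is a quasiconcave function of the features. For a given cost there is a dichotomy: either even an omniscient seller has linear regret, or the regret of any policy for truthful buyers can be matched up to a constant factor. We also give a policy that needs neither the cost matrix nor repeat buyers, and that has sublinear regret whenever any policy does. Over all Lipschitz quasiconcave markets in dimension $d$, with unknown private costs of spread $\sigma$, the minimax regret is $\Theta(T^{(d+5)/(d+9)}+\sigma^2T)$. The first term is also the minimax regret with truthful buyers.

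## 1 Introduction

Loan applicants can overstate their income, and drivers can understate their mileage. Such changes take effort and leave the buyer's valuation as it was, but they lower the quoted price. A seller who learns prices from data must therefore work with features that were chosen in response to her prices.

Liu et al. (2025) introduced this problem in dynamic pricing. Their buyers expect the clairvoyant price function to be applied to their report. The seller predicts the resulting manipulation, undoes it, and charges a corrected price. The buyers are thus mistaken about the rule in every exploitation round, and a buyer who knew the corrected rule would in general report something else.

We keep their cost model, purchase rule and regret benchmark, but the seller now publishes her rule and buyers best respond to it. It is then unclear whether the benchmark can be approached at all. The answer turns out to depend on the shape of the clairvoyant price. With a single feature, a monotone or hump-shaped price can be collected in full however cheap manipulation is. A U-shaped price cannot.

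### 1.1 Our Contribution

Let $g(x)$ be the clairvoyant price for true features $x$, and let $A$ be the cost matrix.

1. **Which markets withstand manipulation.** The price $g$ can be collected under every $A$ exactly when it is quasiconcave. For a fixed $A$ it suffices that $D^2g\preceq A/4$, and the constant $1/4$ is sharp (Theorem 1).
2. **Known cost.** Whenever $g$ can be collected, any policy for truthful buyers converts into a policy for best-responding buyers with the same order of regret (Theorem 2).
3. **Unknown cost.** Whenever $g$ can be collected, it can also be learned without knowing $A$, at a rate set by the metric entropy of the class of possible price functions (Theorem 3).
4. **Minimax regret.** On the largest class that withstands every cost, we find the minimax regret up to constants, including its dependence on private differences in cost (Theorem 4).

These results are statistical. We make no claim of computational efficiency.

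### 1.2 Related Literature

#### 1.2.1 Pricing with Feature Manipulation

The closest work is Liu et al. (2025). It assumes linear valuations and a known noise law, and it learns $A$ from repeat buyers. Zou et al. (2026) allow sparse models, unknown noise and some verified features, and they retain the same buyer beliefs. Liu and Sun (2025) study misreporting of a group label under fairness constraints. Chen et al. (2024) prove consistency of an offline method when buyers move freely within a box. We know of no earlier characterization of the markets in which regret against the clairvoyant seller can be sublinear.

#### 1.2.2 Contextual Pricing with Truthful Buyers

Javanmard and Nazerzadeh (2019) obtain logarithmic regret for linear valuations with known noise. Wang and Chen (2025) and Fan et al. (2026) treat unknown noise under a curvature condition on revenue. The latter learn the optimal price map directly, as we do. Chen and Gallego (2021) establish the nonparametric rate $T^{(d+2)/(d+4)}$ up to logarithms.

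Our lower bound uses the uninformative prices of Broder and Rusmevichientong (2012). Our update uses one-point gradient estimates (Flaxman et al., 2005) and exponential weights on a quadratic surrogate, in the spirit of van Erven and Koolen (2016).

#### 1.2.3 Signaling and Screening

Separation of ordered one-dimensional types through costly signals is classical (Riley, 1979; Mailath, 1987). Quinzii and Rochet (1985) construct separating equilibria in a multidimensional model with separable costs. The constant $1/4$ appears in the one-dimensional quadratic case of Bernheim (1994). Frankel and Kartik (2019) show that differences in the ability to manipulate destroy information. We use the convex description of incentive compatibility (Rochet, 1987) and a version of Perron's method (Ishii, 1987).

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb I$ for indicators, and $u_\pm=\max(\pm u,0)$. Positive constants $c,C$ may change from line to line. They depend only on $\mathcal X$ and the constants in Assumptions 1–3 other than $\sigma$. The seller knows $\mathcal X$, these constants, $\sigma$, and the horizon $T\ge2$.

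### 1.4 Paper Organization

Section 2 gives the model and the characterization. Sections 3 and 4 present the policies for known and unknown cost, and Section 5 states their guarantees. All proofs are in the Supplementary Materials.

## 2 Problem Setting

Buyer $t$ has true features $x_t$, a real valuation $v_t$ and a cost matrix $A_t$. These triples are i.i.d., and $v_t$ is independent of $A_t$ given $x_t$. Prices lie in $[0,B]$.

**Assumption 1.** The features lie in a compact convex set $\mathcal X\subset\mathbb R^d$ with the origin in its interior. Their density on $\mathcal X$ lies between $\underline\mu>0$ and $\overline\mu$.

### 2.1 Clairvoyant Policy and Performance Metric

Let $r(p,x)=p\,\mathbb P(v_t\ge p\mid x_t=x)$.

**Assumption 2.** There is an $L$-Lipschitz function $g:\mathcal X\to[b,B-b]$, with $b>0$, such that $r(\cdot,x)$ is absolutely continuous on $[0,B]$ and
$$\partial_pr(p,x)=\theta(p,x)\,(g(x)-p),\qquad 0<\underline\theta\le\theta(p,x)\le\overline\theta .$$

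Thus $g(x)$ is the clairvoyant price, and
$$\tfrac12\underline\theta\,(p-g(x))^2\le r(g(x),x)-r(p,x)\le\tfrac12\overline\theta\,(p-g(x))^2. \tag{1}$$
A policy that charges $p_1,\dots,p_T$ has
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\big[r(g(x_t),x_t)-r(p_t,x_t)\big].$$

**Remark 1.** Consider the linear model $v_t=\alpha_0+\beta^\top x_t+z_t$, where $z_t$ has distribution function $F$ with a Lipschitz density, and $1-F$ is positive and log-concave. Then $g(x)=\psi(\beta^\top x)$ with $\psi$ nondecreasing and Lipschitz (Liu et al., 2025), so $g$ is quasiconcave. Assumption 2 holds whenever $g$ takes values in $[b,B-b]$. Indeed $\partial_pr=(1-F)(1-p\cdot\text{hazard rate})$ is Lipschitz in $p$, and the hazard rate is nondecreasing and equals $1/g(x)$ at $p=g(x)$.

### 2.2 Feature Manipulation

In round $t$ the seller publishes a *rule*, which is a lower semicontinuous function $P_t:\mathbb R^d\to[0,B]$. The buyer reports
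$$y_t\in\arg\min_y\Big\{P_t(y)+\tfrac12(y-x_t)^\top A_t(y-x_t)\Big\},$$
breaking ties lexicographically. The seller charges $p_t=P_t(y_t)$, or draws $p_t\in[0,B]$ from a lottery with that mean. She observes only $y_t$ and $o_t=\mathbb I(v_t\ge p_t)$. As in Liu et al. (2025), the manipulation cost is sunk by the time of purchase.

Our lower bounds allow lotteries. The policy of Section 4 does not use them.

**Assumption 3.** Let $\mathcal A$ be the set of symmetric matrices with eigenvalues in $[\underline a,\overline a]$, where $\underline a>0$. Then $A_t\in\mathcal A$, and $\|A_t-A\|\le\sigma$ for some fixed $A\in\mathcal A$.

The case $\sigma=0$ is that of a common cost.

### 2.3 When Linear Regret Is Unavoidable

**Definition 1.** A function $f$ on $\mathcal X$ is *attainable under $A$* if some rule makes almost every buyer $x\in\mathcal X$ with cost $A$ choose a report whose price is $f(x)$.

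**Theorem 1.** *Let Assumptions 1 and 2 hold, and let all buyers have the same positive definite cost matrix.*

*(i) If $g$ is not attainable under $A$, there is $\ell>0$ such that every policy has $\mathrm{Regret}(T)\ge\ell T$ under $A$, even if it knows the market and $A$.*

*(ii) The function $g$ is attainable under every positive definite $A$ if and only if it is quasiconcave.*

*(iii) If $g(x)-\frac18x^\top Ax$ is concave, then $g$ is attainable under $A$. Conversely, if $g$ is attainable under $A$, then $D^2g(x_0)\preceq A/4$ at every strict interior local minimum $x_0$ at which $g$ is twice differentiable.*

The idea behind sufficiency in (ii) is to lower prices as far as possible while every buyer still pays at least $g(x)$. The buyers who then share a report form a convex set, and none of its extreme points is overcharged. Quasiconcavity extends this to the whole set.

## 3 Strategic Pricing with Known Marginal Cost

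Let $\pi$ be any policy for truthful buyers. Given its history and the true features, it draws a price in $[0,B]$. The prices it wants need not be attainable, so the seller cannot simply publish them. Algorithm 1 publishes a nearby attainable rule and inserts the price of $\pi$ through a lottery that preserves the mean.

Let $p_P(x)$ be the price of the report that buyer $x$ chooses under rule $P$. Call $P$ *revealing* if each report is a best response for at most one $x\in\mathcal X$, and $p_P\in[b/2,B-b/2]$ almost everywhere. The constant rule $B/2$ is revealing.

> **Algorithm 1 (known cost).** Set $\alpha=b/(2B)$. In each round:
>
> 1. Let $m(x)$ be the mean price that $\pi$, in its current state, would charge $x$.
> 2. Publish a revealing rule $P$ that minimizes $\int_{\mathcal X}(p_P-m)^2dx$ up to an error $1/(\overline\mu T)$.
> 3. Recover $x$ from the report $y$. If this is impossible, or $P(y)\notin[b/2,B-b/2]$, charge $P(y)$ and end the round.
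> 4. With probability $\alpha$, give $x$ to $\pi$, charge its price, and return the outcome to it. Otherwise charge $(P(y)-\alpha m(x))/(1-\alpha)$ and leave $\pi$ unchanged.

The last price lies in $[0,B]$, and the mean price at every report equals the published one. The exception in step 3 has probability zero.

## 4 Strategic Pricing with Unknown Marginal Cost

Let $\mathcal G$ be a known class of $L$-Lipschitz functions from $\mathcal X$ to $[b,B-b]$. Let $e^{H(\epsilon)}$ be the least number of sets of sup-norm diameter at most $\epsilon$ that cover $\mathcal G$.

### 4.1 Estimating the Cost without Repeat Buyers

No buyer spends more than $B$ on manipulation, so all reports satisfy $\|y\|<R$ for a large constant $R$. Put $n=\lceil\sqrt{T\log T}\rceil$. For each coordinate $k$ and each sign, publish for $n$ rounds the rule $\frac B2(1\pm e_k^\top y/R)$, truncated to $[0,B]$. The reports are then
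$$y_t=x_t\mp\tfrac B{2R}A_t^{-1}e_k.$$
Let $\bar y_k^\pm$ be their averages. Choose $\hat A\in\mathcal A$ whose inverse is closest to the matrix with columns $\frac RB(\bar y_k^--\bar y_k^+)$.

Inversion is bi-Lipschitz on $\mathcal A$. Hoeffding's inequality therefore gives a constant $C_0\ge3$ such that, with probability at least $1-1/T$,
$$\|\hat A-A\|\le\zeta/3,\qquad\text{where }\ \zeta=C_0\big(\sigma+\sqrt{(\log T)/n}\big). \tag{2}$$

### 4.2 Rules That Tolerate Errors in the Cost

A small change in the cost can send a buyer to a distant report with a very different price. The next lemma shows that this can always be prevented.

**Lemma 1.** *There are constants $\zeta_0,C_1>0$ with the following property. Let $f\in\mathcal G$ be attainable under $M\in\mathcal A$, and let $0<\zeta\le\zeta_0$. Then there are a rule $P_f$ with values in $[b/2,B]$ and a decoder $X_f:\mathbb R^d\to\mathcal X$ such that*
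$$|P_f(y)-f(x)|+2L\|X_f(y)-x\|\le C_1\zeta$$
*whenever $y$ is a best response to $P_f$ of a buyer with features $x\in\mathcal X$ and cost $A'\in\mathcal A$, where $\|A'-M\|\le\zeta$.*

### 4.3 Pricing Policy with Unknown Marginal Cost

The policy keeps a distribution $\rho$ on a finite set $\mathcal F$ of attainable functions. A gradient method would experiment near their average. An average of attainable functions need not be attainable, so we experiment near a random member instead. We use its gradient estimate only when its price falls between two adjacent quartiles.

Fix $x$ and a tolerance $\tau$, abbreviate $f(x)$ to $f$, and write $\rho[\cdot]$ for the mean under $\rho$. The quartiles are $q_k=\min\{q:\rho(f\le q)\ge k/4\}$ for $k=1,2,3$. Define
$$w^+(f)=(f-q_2)_+-\frac{\rho[(f-q_2)_+]}{\rho(f\le q_1)}\,\mathbb I(f\le q_1),$$
$$w^-(f)=(f-q_2)_--\frac{\rho[(f-q_2)_-]}{\rho(f\ge q_3)}\,\mathbb I(f\ge q_3).$$
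Both have mean zero under $\rho$. For the function $f_t$ used in round $t$, put
$$I^+=\mathbb I(q_1-\tau\le f_t\le q_2+\tau),\qquad I^-=\mathbb I(q_2-\tau\le f_t\le q_3+\tau).$$

> **Algorithm 2 (unknown cost).** The inputs are $\mathcal G$ and $\epsilon>0$.
>
> 1. Compute $\hat A$ and $\zeta$ as in Section 4.1.
> 2. Call $f\in\mathcal G$ a candidate if it is attainable under some $M\in\mathcal A$ with $\|M-\hat A\|\le\zeta/3$. Form $\mathcal F$ by taking one candidate from each set of a minimal $\epsilon$-cover that contains one. Obtain $P_f$ and $X_f$ from Lemma 1.
> 3. Set $\tau=\epsilon+C_1\zeta$, $\lambda=\underline\theta/32$ and $\eta=c_2\tau^2$, for a small constant $c_2$. Let $\rho$ be uniform on $\mathcal F$.
> 4. In each remaining round, draw $f_t\sim\rho$ and a uniform sign $\xi_t$. Publish $P_{f_t}-\tau+\tau\xi_t$ and charge the listed price.
> 5. Set $\hat x_t=X_{f_t}(y_t)$ and $Z_t=\xi_tp_to_t/\tau$. Evaluating all quantities at $\hat x_t$, compute
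> $$\Gamma_t(f)=Z_t\big(I^+w^+(f)-I^-w^-(f)\big)-\lambda(f-q_2)^2.$$
> Multiply $\rho(f)$ by $e^{\eta\Gamma_t(f)}$, normalize, and return to step 4.
>
> If $\mathcal F$ is empty, $\zeta>\zeta_0$ or $\tau>b/4$, post a constant price instead.

## 5 Regret Analysis

### 5.1 Regret Analysis under Known Marginal Cost

Let $\mathrm{Regret}^0_\pi(T)$ be the regret of $\pi$ in the same market with truthful buyers.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with a known common cost $A$. If $g$ is attainable under $A$, then for every $\pi$ Algorithm 1 satisfies*
$$\mathrm{Regret}(T)\le C\big(\mathrm{Regret}^0_\pi(T)+1\big).$$
*The constant does not depend on $A$ or $\pi$.*

Together with Theorem 1(i), this is the dichotomy: manipulation either forces linear regret or leaves the order of regret unchanged. For example, the logarithmic regret of Javanmard and Nazerzadeh (2019) carries over to best-responding buyers in the model of Remark 1. This is consistent with the $\Omega(\sqrt T)$ bound of Liu et al. (2025), whose hard instances have an unknown noise scale.

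### 5.2 Regret Analysis under Unknown Marginal Cost

**Theorem 3.** *Let Assumptions 1–3 hold. If $g\in\mathcal G$ is attainable under $A$, then Algorithm 2 satisfies*
$$\mathrm{Regret}(T)\le C\Big(\frac{H(\epsilon)}{\epsilon^2}+\epsilon^2T+\sigma^2T+\sqrt{T\log T}\Big).$$

Optimizing $\epsilon$ gives the following rates for $\sigma=0$. In the first four rows attainability is automatic, by Theorem 1(ii).

| Class of clairvoyant prices | Bound on $H(\epsilon)$ | Order of regret |
|---|---|---|
| Linear valuations, bounded parameters, known $F$ | $C\log(1/\epsilon)$ | $\sqrt{T\log T}$ |
| $\psi(\beta^\top x)$, with $\psi$ unknown and monotone | $C\epsilon^{-1}$ | $T^{3/5}$ |
| The same, with $\psi''$ bounded | $C\epsilon^{-1/2}$ | $T^{5/9}$ |
| Lipschitz and quasiconcave | $C\epsilon^{-(d+1)/2}$ | $T^{(d+5)/(d+9)}$ |
| Lipschitz | $C\epsilon^{-d}$ | $T^{(d+2)/(d+4)}$ |

The first row recovers the rate of Liu et al. (2025) up to a logarithm, with best-responding buyers and no repeat visits. The next two match the exponents that Wang and Chen (2025) and Fan et al. (2026) obtain with truthful buyers. The last row shows that one policy achieves the truthful-buyer rate of Chen and Gallego (2021) in every common-cost market where an omniscient seller could have sublinear regret.

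### 5.3 Minimax Regret

Let $\mathcal R_T(\sigma)$ be the minimax regret over all markets that satisfy Assumptions 1–3 and have quasiconcave $g$. To make this class nondegenerate, we suppose that it admits the uniform density and that
$$b\le B/4,\quad \underline\theta\le 1/(2B),\quad \overline\theta\ge 1/B,\quad \underline a\le 1/2,\quad \overline a\ge1.$$

**Theorem 4.** *For every $d\ge1$, all large $T$ and all $\sigma\in[0,1]$,*
$$c\big(T^{\frac{d+5}{d+9}}+\sigma^2T\big)\le\mathcal R_T(\sigma)\le C\big(T^{\frac{d+5}{d+9}}+\sigma^2T\big).$$
*With truthful buyers, the minimax regret over the same markets is of order $T^{(d+5)/(d+9)}$.*

An unknown common cost therefore leaves the minimax rate unchanged. Private differences in cost begin to matter once $\sigma$ exceeds the order $T^{-2/(d+9)}$.

# Supplementary Materials

Section S.1 lists open questions. Sections S.2–S.5 prove Theorems 1–4 in order, and Section S.6 states the classical results that we use.

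## S.1 Future Directions

Three questions remain open here. The first is whether the rate of Theorem 4 can be reached in polynomial time. The second is what replaces quasiconcavity for non-quadratic costs. The third is what changes when buyers manipulate only if they intend to buy.

## S.2 Proof of Theorem 1

Write $\langle u,w\rangle=u^\top Aw$ and $|u|^2=\langle u,u\rangle$. Gradients and subgradients refer to this inner product.

### S.2.1 Outlay Functions and Part (i)

The total outlay of buyer $x$ under a rule $P$ is
$$U(x)=\min_y\big\{P(y)+\tfrac12|x-y|^2\big\}\in[0,B].$$
The function $\frac12|x|^2-U(x)$ is a maximum of affine functions, and every best response at $x$ is one of its subgradients at $x$. So wherever $U$ is differentiable, the report is $x-\nabla U(x)$ and
$$p_P(x)=U(x)-\tfrac12|\nabla U(x)|^2. \tag{S1}$$
Since $p_P\ge0$, the function $U$ is $\sqrt{2B}$-Lipschitz.

Let $\mathcal O$ be the set of functions $U:\mathbb R^d\to[0,B]$ for which $\frac12|x|^2-U$ is convex. By Fenchel duality, each $U\in\mathcal O$ is the outlay of the rule $P(y)=\sup_x\{U(x)-\frac12|x-y|^2\}$. Hence $g$ is attainable if and only if some $U\in\mathcal O$ satisfies
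$$U-\tfrac12|\nabla U|^2=g\quad\text{almost everywhere on }\mathcal X. \tag{S2}$$
By Lemma S1, the equation then holds at every interior point of differentiability.

The set $\mathcal O$ is compact under locally uniform convergence, and gradients converge almost everywhere along convergent sequences. By bounded convergence, $\inf_P\mathbb E(p_P(x_t)-g(x_t))^2$ is attained. It is positive if $g$ is not attainable. By (1) and Jensen's inequality, every round then has regret at least $\underline\theta/2$ times this infimum. This proves (i).

### S.2.2 Quasiconcavity Is Sufficient

Let $\mathcal U$ be the set of continuous functions $U:\mathcal X\to[0,B]$ such that $\phi=\frac12|x|^2-U$ is convex and
$$U-\tfrac12|\nabla U|^2\ge g\quad\text{almost everywhere}. \tag{S3}$$
This set contains the constant $B$. Its members are $\sqrt{2B}$-Lipschitz, and it is closed under uniform limits. So some $U\in\mathcal U$ minimizes $\int_{\mathcal X}U$. For this $U$ define
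$$P^*(y)=\max_{x\in\mathcal X}\big\{U(x)-\tfrac12|x-y|^2\big\},$$
and let $K(y)$ be the set of maximizers. The convex function $\Phi=P^*+\frac12|y|^2$ is the conjugate of $\phi$, and $\partial\Phi(y)=K(y)$.

*Step 1: for each $y$, some $x\in K(y)$ has $g(x)\ge P^*(y)$.* This step does not use quasiconcavity. Suppose that it fails at $y$, and put
$$W(x)=P^*(y)-s+\tfrac12|x-y|^2.$$
As $s\downarrow0$, the compact sets $\{W\le U\}$ decrease to $K(y)$. For small $s>0$ we therefore have, on $\{W\le U\}$,
$$g<P^*(y)-s=W-\tfrac12|\nabla W|^2.$$
Almost everywhere, $\min(U,W)$ shares its value and gradient with $U$ or with $W$, so it satisfies (S3). Also $\frac12|x|^2-W$ is affine. Thus $\min(U,W)\in\mathcal U$. It lies strictly below $U$ near $K(y)$, which contradicts minimality.

*Step 2: if $g$ is quasiconcave, every $x\in K(y)$ has $g(x)\ge P^*(y)$.* Where $\Phi$ is differentiable, Step 1 reads $g(\nabla\Phi)\ge P^*$. By continuity, every limit of gradients at points tending to $y$ lies in the closed convex set $\{g\ge P^*(y)\}$. By Lemma S1, so does all of $\partial\Phi(y)$.

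*Step 3: the conclusion of Step 2 implies attainability.* Let $x$ be an interior point at which $U$ is differentiable and (S3) holds. For all $y$ we have $P^*(y)+\frac12|x-y|^2\ge U(x)$, with equality exactly at $y=\nabla\phi(x)$. At this $y$ we have $x\in K(y)$ and $P^*(y)=U(x)-\frac12|\nabla U(x)|^2$. Step 2 and (S3) give $P^*(y)=g(x)>0$. Hence the rule $\max(P^*,0)$ attains $g$.

### S.2.3 Quasiconcavity Is Necessary

Let $U\in\mathcal O$ satisfy (S2). Taking limits along points of differentiability gives, for each interior $x$, a point $y(x)$ such that
$$U(x')\le g(x)+\tfrac12|x'-y(x)|^2\quad\text{for all }x',\text{ with equality at }x'=x. \tag{S4}$$
In particular $g(x)\le U(x)$ and $|x-y(x)|^2\le2B$. We claim that
$$g(x')\le g(x)\quad\text{for every interior point }x'\text{ of }\mathcal X\text{ on the segment }[x,y(x)]. \tag{S5}$$
Put $k=|x-x'|>0$, $l=|x'-y(x)|$ and $l'=|x'-y(x')|$. By (S4) and the triangle inequality,
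$$g(x')+\tfrac12l'^2\le g(x)+\tfrac12l^2,\qquad g(x)+\tfrac12(k+l)^2\le g(x')+\tfrac12(k+l')^2.$$
Adding these gives $l\le l'$, and the first inequality then gives (S5).

Now suppose that $g$ is not quasiconcave. By continuity there are interior points $x_0$ and $x^\pm=x_0+s^\pm e$, with $\|e\|=1$ and $s^-<0<s^+$, such that $g(x^\pm)>g(x_0)$. Choose $\varrho,\Delta>0$ so that the closed Euclidean balls of radius $\varrho$ around $x^\pm$ are interior and $g>g(x_0)+\Delta$ on them. Take
$$A=a\,ee^\top+a^{-1}(I-ee^\top),$$
with $a>0$ so small that $2Ba\le\varrho^2$ and $a(s^+-s^-)^2\le2\Delta$.

Suppose that $g$ is attainable under $A$, and write $y(x_0)=x_0+se+w$ with $e^\top w=0$. Then $\|w\|^2\le2Ba\le\varrho^2$.

- If $s\notin(s^-,s^+)$, the segment $[x_0,y(x_0)]$ meets one of the two balls. This contradicts (S5).
- If $s\in(s^-,s^+)$, then (S4) gives $g(x^++w)\le g(x_0)+\frac a2(s^+-s)^2\le g(x_0)+\Delta$. This contradicts the choice of $\Delta$.

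This completes (ii).

### S.2.4 The Threshold 1/4

For locally absolutely continuous paths $\gamma:[0,\infty)\to\mathcal X$ with $\int e^{-t}|\dot\gamma|^2<\infty$, define
$$J(\gamma)=\int_0^\infty e^{-t}\big(g(\gamma)-\tfrac12|\dot\gamma|^2\big)dt,\qquad V(x)=\sup_{\gamma(0)=x}J(\gamma).$$

Every $U\in\mathcal U$ dominates $V$. Indeed, (S3) and the convexity of $\mathcal X$ bound the local Lipschitz constant of $U$ by $\sqrt{2(U-g)}$. Along any path, therefore,
$$\tfrac d{dt}U(\gamma)\le U(\gamma)-g(\gamma)+\tfrac12|\dot\gamma|^2.$$
Multiplying by $e^{-t}$ and integrating gives $J(\gamma)\le U(\gamma(0))$.

*Sufficiency.* We have $g\le V\le B$. The function $V$ is Lipschitz, because translating a path and projecting it onto $\mathcal X$ does not increase its speed. At an interior point of differentiability, move with constant velocity $w$ for a short time and then continue nearly optimally. This shows that $V\ge g+\langle w,\nabla V\rangle-\frac12|w|^2$, and $w=\nabla V$ gives (S3).

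Integration by parts yields
$$J(\gamma)=\tfrac14|\gamma(0)|^2+\int_0^\infty e^{-t}\Big(g(\gamma)-\tfrac18|\gamma|^2-\tfrac12\big|\dot\gamma-\tfrac12\gamma\big|^2\Big)dt.$$
If $g-\frac18|x|^2$ is concave, the integral is concave in $\gamma$, so $V-\frac14|x|^2$ is concave. Thus $V\in\mathcal U$, and $V$ is the minimizer of Section S.2.2. Since $\frac12|x|^2-V$ is strictly convex, each $K(y)$ is a single point. Step 1 then gives the conclusion of Step 2, and Step 3 applies.

*Necessity.* Let $U$ satisfy (S2), and let $x_0$ be a strict interior local minimum of $g$. By (S5), $y(x_0)=x_0$, so $V(x_0)\le U(x_0)=g(x_0)$.

Suppose that $\kappa=e^\top D^2g(x_0)e>\frac14$ for some $e$ with $|e|=1$. Choose $\omega>0$ with $\omega^2<\kappa-\frac14$. Let $h(t)=e^{t/2}\sin\omega t$ on $[0,\pi/\omega]$ and $h=0$ afterwards. Then $\int e^{-t}\dot h^2=(\frac14+\omega^2)\int e^{-t}h^2$. As $s\to0$,
$$J(x_0+she)=g(x_0)+\tfrac{s^2}2\big(\kappa-\tfrac14-\omega^2\big)\int e^{-t}h^2+o(s^2).$$
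This exceeds $g(x_0)$ for small $s\ne0$, a contradiction. ∎

## S.3 Proof under Known Marginal Cost

We prove Theorem 2. Let $U\in\mathcal O$ satisfy (S2). For $s\in(0,1)$ the function $(1-s)U$ lies in $\mathcal O$, and $\frac12|x|^2-(1-s)U$ is strictly convex. Under the corresponding rule, distinct buyers therefore have disjoint sets of best responses. By (S1), its prices are within $3sB$ of $g$ almost everywhere. So $g$ is an $L^2$ limit of prices of revealing rules.

The choice in step 2 of Algorithm 1 can be made measurably, from a countable family of revealing rules whose prices are dense among such prices in $L^2$. It satisfies
$$\int_{\mathcal X}(p_P-m)^2\le\int_{\mathcal X}(g-m)^2+\frac1{\overline\mu T}.$$

Condition on the past, and let $\delta_t$ be the expected one-step regret of $\pi$ in its current state. By (1) and Jensen's inequality, $\mathbb E(m-g)^2\le2\delta_t/\underline\theta$. Assumption 1 then gives $\mathbb E(p_P-m)^2\le C\delta_t+1/T$.

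The second price in step 4 differs from $g$ by $(m-g)+(p_P-m)/(1-\alpha)$. By (1), round $t$ has regret at most $C(\delta_t+1/T)$.

The coin in step 4 is independent of the buyer and of the past. So $\pi$ sees exactly a truthful market, for at most $T$ steps, and
$$\alpha\,\mathbb E\sum_t\delta_t=\mathbb E\sum_t\delta_t\,\mathbb I(\text{round }t\text{ is given to }\pi)\le\mathrm{Regret}^0_\pi(T).$$
Summing over rounds proves the theorem. ∎

## S.4 Proof under Unknown Marginal Cost

### S.4.1 Proof of Lemma 1

We use the inner product of $M$. Let $U\in\mathcal O$ satisfy (S2) for $f$. For a parameter $s\in(0,1]$ chosen below, put
$$\phi_s(x)=\tfrac{1+s}2|x|^2-U(x),\qquad \Phi_s(y)=\max_{x\in\mathcal X}\{\langle x,y\rangle-\phi_s(x)\}.$$
Since $\phi_s$ is strictly convex, the maximizer is unique and equals $\nabla\Phi_s(y)$. We take it as $X_f(y)$.

The function $\phi_s$ is $R_0$-Lipschitz on $\mathcal X$ for a constant $R_0$. Take $R$ large enough that $|y|\ge R_0+1$ whenever $\|y\|\ge R$, and let $\mathcal Y=\{\|y\|\le R\}$. Define
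$$Q(y)=(1+s)\Phi_s(y)-\tfrac12|y|^2-\zeta\|y\|^2-s\big(B+\tfrac12\overline aR^2\big),$$
and let $P_f$ be $Q$ truncated to $[b/2,B]$. Since $\Phi_s\le B+\frac12|y|^2$, we have $Q\le B$ on $\mathcal Y$. Hence $P_f\ge Q$ on $\mathcal Y$.

Fix a buyer $(x,A')$. Up to a constant, her objective under $Q$ is $J_0+E$, where
$$J_0(y)=(1+s)\Phi_s(y)-\langle x,y\rangle,\qquad E(y)=\tfrac12(y-x)^\top(A'-M)(y-x)-\zeta\|y\|^2.$$
The function $E$ is strictly concave, and $|E|,|\nabla E|\le C_E\zeta$ on $\mathcal Y$. Choose a constant $\varrho>0$ with $\{|x'|\le\varrho\}\subset\mathcal X$, and set $s=3C_E\zeta/\varrho$. Let $y$ be any minimizer of $J_0+E$ on $\mathcal Y$.

*The point $y$ is interior to $\mathcal Y$.* Put $\bar x=x/(1+s)$. The ball of radius $\varrho s/(1+s)$ around $\bar x$ lies in $\mathcal X$. The minimum of $J_0$ is $-(1+s)\phi_s(\bar x)$, attained at a subgradient of norm at most $R_0$. Restricting the maximum that defines $\Phi_s$ to this ball gives
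$$J_0(z)\ge\min J_0+\varrho s\,(|z|-R_0).$$
On the boundary of $\mathcal Y$ the last term is at least $3C_E\zeta$, which exceeds the oscillation of $E$.

*The decoder is accurate.* Let $\tilde x=X_f(y)$. The first-order condition is $(1+s)\tilde x=x-\nabla E(y)$. So $|\tilde x-\bar x|<\varrho s/(1+s)$. Thus $\tilde x$ is interior to $\mathcal X$, and $\|\tilde x-x\|\le C\zeta$.

*The price is accurate.* We have $y\in\partial\phi_s(\tilde x)$. Suppose that this set contains another point $y'$. Then $J_0$ is affine on $[y,y']$, so $J_0+E$ is strictly concave there, with derivative zero at $y$. This contradicts minimality.

Hence $U$ is differentiable at $\tilde x$, and $y=(1+s)\tilde x-\nabla U(\tilde x)$. By (S2),
$$\Phi_s(y)-\tfrac12|y|^2=U(\tilde x)-\tfrac12|\tilde x-y|^2-\tfrac s2|\tilde x|^2=f(\tilde x)+O(\zeta).$$
Therefore $|Q(y)-f(x)|\le C\zeta$.

For $\zeta_0$ small, it follows that $P_f=Q$ at every minimizer. Every best response lies in $\mathcal Y$, where $P_f\ge Q$. So the best responses to $P_f$ are exactly these minimizers. ∎

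### S.4.2 Proof of Theorem 3

The estimation rounds and the failure of (2) together cost $O(\sqrt{T\log T})$. Also
$$\tau^2T\le C\big(\epsilon^2T+\sigma^2T+\sqrt{T\log T}\big).$$
The theorem is thus trivial if $\zeta>\zeta_0$ or $\tau>b/4$. Since $\tau\ge\epsilon$, it remains to bound the later regret by $C(H(\epsilon)/\tau^2+\tau^2T)$, conditionally on (2).

Under (2), $g$ is a candidate, so some $f^*\in\mathcal F$ has $\|f^*-g\|_\infty\le\epsilon$. Every $A_t$ is within $\zeta$ of every matrix $M$ used in step 2. Lemma 1 gives
$$|P_{f_t}(y_t)-f_t(x_t)|\le\tau,\qquad 2L\|\hat x_t-x_t\|\le\tau. \tag{S6}$$

For the current $\rho$, define
$$\Delta(x)=f^*(x)-q_2(x),\qquad S(x)^2=\rho\big[(f(x)-q_2(x))^2\big].$$
Write $\Delta_t,S_t$ for the values at $x_t$, and $\hat\Delta_t,\hat S_t$ for those at $\hat x_t$. Each quartile is $L$-Lipschitz in $x$. Hence (S6) gives $|\hat\Delta_t-\Delta_t|\le\tau$ and $|\hat S_t-S_t|\le\tau$.

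*Step 1: the potential inequality.* The denominators in $w^\pm$ are at least $1/4$, so at $\hat x_t$ we have $|w^\pm(f)|\le|f-q_2|+4\hat S_t$. Since $|Z_t|\le B/\tau$,
$$|\Gamma_t|\le C/\tau,\qquad \rho[\Gamma_t]=-\lambda\hat S_t^2,\qquad \rho[\Gamma_t^2]\le C\hat S_t^2/\tau^2.$$
We use $e^u\le1+u+u^2$ for $|u|\le1$. For $c_2$ small this gives $\log\rho[e^{\eta\Gamma_t}]\le-\eta\lambda\hat S_t^2/2$. The weight of $f^*$ starts at no less than $e^{-H(\epsilon)}$ and never exceeds one. Therefore
$$\sum_t\Big(\Gamma_t(f^*)+\tfrac\lambda2\hat S_t^2\Big)\le\frac{H(\epsilon)}\eta. \tag{S7}$$

*Step 2: the gradient estimate.* Adding a constant to a rule does not change the report, so $y_t$ does not depend on $\xi_t$. Condition on the past and on $(f_t,x_t,A_t)$, and write $P=P_{f_t}(y_t)$. The mean of $Z_t$ is
$$\bar Z=\frac1{2\tau}\int_{P-2\tau}^{P}\partial_pr(p,x_t)\,dp.$$
Put $z=f^*(\hat x_t)$ and $a=f_t(\hat x_t)$. By (S6), $g(x_t)-p$ is within $5\tau$ of $z-a$ throughout the integral. Assumption 2 gives $\bar Z=\theta'(z-a)+O(\tau)$ for some $\theta'\in[\underline\theta,\overline\theta]$.

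Suppose that $I^+=1$. Then $a$ is within $\tau$ of some $a'\in[q_1,q_2]$, and
$$(z-a')\,w^+(f^*)\ge(z-q_2)_+^2.$$
Indeed, if $z>q_2$ both factors are at least $z-q_2$. If $z\le q_1$ both are nonpositive. Otherwise $w^+(f^*)=0$.

The symmetric argument applies to $-w^-$ when $I^-=1$. So the conditional mean of $\Gamma_t(f^*)$ is at least
$$\underline\theta\big(I^+(\hat\Delta_t)_+^2+I^-(\hat\Delta_t)_-^2\big)-\lambda\hat\Delta_t^2-C\tau\big(|\hat\Delta_t|+\hat S_t\big).$$

*Step 3: averaging over $f_t$.* The decoded feature depends on $f_t$, but the true feature does not. By (S6), $I^+=1$ whenever $q_1(x_t)\le f_t(x_t)\le q_2(x_t)$. Given the past and $x_t$, this event has probability at least $1/4$. The same holds for $I^-$ with $q_2$ and $q_3$.

Moreover $(\hat\Delta_t)_\pm^2\ge\frac12(\Delta_t)_\pm^2-\tau^2$ and $\hat\Delta_t^2\le2\Delta_t^2+2\tau^2$. With $\lambda=\underline\theta/32$ we obtain
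$$\mathbb E\,\Gamma_t(f^*)\ge\mathbb E\Big[\tfrac{\underline\theta}{16}\Delta_t^2-C\tau\big(|\Delta_t|+S_t+\tau\big)\Big].$$
Insert this and $\hat S_t^2\ge\frac12S_t^2-\tau^2$ into (S7). Young's inequality absorbs the linear terms and leaves
$$\mathbb E\sum_t(\Delta_t^2+S_t^2)\le C\big(H(\epsilon)/\tau^2+\tau^2T\big).$$

Finally, $|p_t-g(x_t)|\le|f_t(x_t)-q_2(x_t)|+|\Delta_t|+4\tau$. By (1), round $t$ has regret at most $C\,\mathbb E(S_t^2+\Delta_t^2+\tau^2)$. Summing completes the proof. ∎

## S.5 Proof of the Minimax Rate

We prove Theorem 4. A seller with truthful buyers can run any strategic policy by computing the reports herself, with $A=I$. So the upper bound at $\sigma=0$ also holds for truthful buyers, and a lower bound for truthful buyers also holds for strategic ones.

### S.5.1 Upper Bound

Let $\mathcal G$ be the class of all $L$-Lipschitz quasiconcave functions from $\mathcal X$ to $[b,B-b]$. For $d\ge2$, encode $f\in\mathcal G$ as follows. For each integer $0\le k\le B/\epsilon$, record whether $\{f\ge k\epsilon\}$ is empty. If it is not, record a nearest member of a Hausdorff $\epsilon$-net of the convex subsets of $\mathcal X$.

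Two functions with the same code have these level sets within $2\epsilon$ of each other. They therefore differ by at most $(1+2L)\epsilon$. Lemma S2 gives $H(\epsilon)\le C\epsilon^{-(d+1)/2}$. For $d=1$ this is the usual bound for Lipschitz functions.

Now apply Theorems 1(ii) and 3 with $\epsilon=T^{-2/(d+9)}$.

### S.5.2 Lower Bound with Truthful Buyers

Let the features be uniform, and keep the same $\epsilon$. Write $x=(x^{(1)},x')$ and $u=x^{(1)}-\|x'\|^2$. The change of variables $x\mapsto(u,x')$ preserves volume.

In the new coordinates, take a grid with spacing $\epsilon$ in $u$ and $\sqrt\epsilon$ in each coordinate of $x'$. Let $\mathcal K$ index the cells $\mathcal C_k$ contained in $\mathcal X$, so that $|\mathcal K|\ge c\epsilon^{-(d+1)/2}$. Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)^d$. For $\omega\in\{0,1\}^{\mathcal K}$ and small constants $\gamma,\kappa>0$, put
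$$w_\omega(u,x')=\gamma\epsilon\sum_{k\in\mathcal K}\omega_k\,\varphi\Big(\big(u/\epsilon,\,x'/\sqrt\epsilon\big)-k\Big),\qquad g_\omega=0.65B+\kappa(u+w_\omega).$$
For small $\kappa$, these functions are $L$-Lipschitz with values in $[0.6B,0.7B]$.

*Each $g_\omega$ is quasiconcave.* Write $w=w_\omega$. For small $\gamma$ we have $|w_u|\le\frac12$, so each superlevel set has the form $\{u\ge h(x')\}$ with $h$ smooth. Implicit differentiation gives $\|\nabla h\|\le C\gamma\sqrt\epsilon$ and
$$\|D^2h\|\le2\big(\|w_{x'x'}\|+2\|w_{ux'}\|\,\|\nabla h\|+|w_{uu}|\,\|\nabla h\|^2\big)\le C\gamma.$$
For small $\gamma$ the function $\|x'\|^2+h(x')$ is convex. The superlevel set is its epigraph, intersected with $\mathcal X$.

*The demand.* Let $g_0$ correspond to $\omega=0$, and on $[0,B]$ let
$$\mathbb P_\omega(v\ge p\mid x)=D_\omega(p,x)=\frac{2g_\omega(x)-p}{4\,(2g_\omega(x)-g_0(x))}.$$
This is decreasing in $p$ and lies in $[1/16,7/10]$. Assumption 2 holds with $\theta=1/(2(2g_\omega-g_0))$. Moreover
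$$D_\omega-D_0=\frac{(g_\omega-g_0)(p-g_0)}{2g_0\,(2g_\omega-g_0)}. \tag{S8}$$

*One cell.* Fix a policy, a cell $k$ and all other coordinates of $\omega$. For $i\in\{0,1\}$, let $\mathbb P_i$ be the law of the observations and $g^i$ the clairvoyant price when $\omega_k=i$. Put
$$\Lambda_i=\mathbb E_i\sum_t\mathbb I(x_t\in\mathcal C_k)\,(p_t-g^i(x_t))^2.$$
On $\mathcal C_k$ we have $g^0=g_0$, and outside $\mathcal C_k$ the two demands agree. So (S8) and the chain rule give $\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le C\epsilon^2\Lambda_0$.

Given the history, $(x_t,p_t)$ has the same law under both hypotheses. Also $(p-g^0)^2+(p-g^1)^2\ge\frac12(g^1-g^0)^2$. Lemma S3, applied to the history before each round, yields
$$\Lambda_0+\Lambda_1\ge cT\epsilon^{2+(d+1)/2}e^{-C\epsilon^2\Lambda_0}=c\,\epsilon^{-2}e^{-C\epsilon^2\Lambda_0}.$$
Whether or not $\Lambda_0\ge\epsilon^{-2}$, it follows that $\Lambda_0+\Lambda_1\ge c\epsilon^{-2}$.

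Average over $\omega$, sum over the cells and apply (1). Some $\omega$ has regret at least $c\epsilon^{-(d+5)/2}=cT^{(d+5)/(d+9)}$.

### S.5.3 Lower Bound with Private Costs

The class of markets grows with $\sigma$, so we may assume that $\sigma$ is below a small constant. Take uniform features, $g(x)=0.65B+\kappa x^{(1)}$ and demand $(2g-p)/(4g)$. Let $A_t$ equal $I$ or $(1-\sigma)I$ with equal probability, independently of $(x_t,v_t)$.

Fix a rule $P$. Let $p^1(x)$ and $p^2(x)$ be the prices that the two cost types select, and put
$$\mathcal L=\int_{\mathcal X}\big[(p^1-g)^2+(p^2-g)^2\big].$$
By (1) and Jensen's inequality, it suffices to prove $\mathcal L\ge c\sigma^2$ uniformly in $P$.

Let $y(x)$ be the report of the second type, and let $\Theta(x)=(1-\sigma)x+\sigma y(x)$. Up to a term free of $z$,
$$P(z)+\tfrac12\|z-\Theta(x)\|^2=P(z)+\tfrac{1-\sigma}2\|z-x\|^2+\tfrac\sigma2\|z-y(x)\|^2.$$
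The unique minimizer is $y(x)$, so $p^1(\Theta(x))=p^2(x)$. Consequently
$$\kappa\sigma\,(x-y(x))^{(1)}=g(x)-g(\Theta(x))=(g-p^2)(x)+(p^1-g)(\Theta(x))$$
whenever $x$ and $\Theta(x)$ lie in $\mathcal X$.

Fix a closed ball $\mathcal X'$ in the interior of $\mathcal X$. For small $\sigma$ we have $\Theta(\mathcal X')\subset\mathcal X$. The map $y(\cdot)$ is monotone, being a selection of subgradients of a convex function. Hence $\|\Theta(x)-\Theta(\tilde x)\|\ge\frac12\|x-\tilde x\|$, and taking preimages under $\Theta$ multiplies volume by at most $2^d$. Squaring and integrating the last display gives
$$\mathcal L\ge c\sigma^2\int_{\mathcal X'}\Big[\big((x-y(x))^{(1)}\big)^2+(p^2-g)^2\Big].$$

It remains to bound this integral below, uniformly over rules and over cost levels $1-\sigma\in[\frac12,1]$. If there were no such bound, the compactness argument of Section S.2.1 would give a Lipschitz function $U$ and some $a\in[\frac12,1]$ with
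$$\partial_1U=0,\qquad U-\tfrac1{2a}\|\nabla U\|^2=g\qquad\text{almost everywhere on }\mathcal X',$$
where the gradient is Euclidean. By the first equation, the left side of the second does not depend on $x^{(1)}$. The right side does, which is a contradiction.

So every policy has regret at least $c\sigma^2T$ in this market. Together with Section S.5.2, this proves Theorem 4. ∎

## S.6 Technical Lemmas

**Lemma S1** (Rockafellar, 1970, Theorems 24.5, 25.5 and 25.6). *A finite convex function on an open convex set is differentiable almost everywhere, and its gradient is continuous on the set where it exists. Its subdifferential at a point is the closed convex hull of the limits of gradients at nearby points. If such functions converge pointwise to a finite limit, their gradients converge at every point where all of them and the limit are differentiable.*

**Lemma S2** (Bronshtein, 1976; Kolmogorov and Tikhomirov, 1959). *For $d\ge2$, the nonempty compact convex subsets of a bounded set in $\mathbb R^d$ have a Hausdorff $\epsilon$-net of size at most $\exp(C\epsilon^{-(d-1)/2})$. A Hölder ball of smoothness $s$ on a bounded convex set in $\mathbb R^k$ has a sup-norm $\epsilon$-net of size at most $\exp(C\epsilon^{-k/s})$.*

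**Lemma S3** (Bretagnolle–Huber inequality; Tsybakov, 2009, Lemma 2.6). *For probability measures $\mathbb P$ and $\mathbb Q$,*
$$\int\min(d\mathbb P,d\mathbb Q)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}.$$
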